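# Asymptotic Equivalence of Bandit Data and White Noise under Unknown Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data generated by a multi-armed bandit with covariates whose mean reward functions lie in a reproducing kernel Hilbert space (RKHS). The policy may be arbitrarily adaptive. We know only that, like $\epsilon$-greedy, it pulls each arm in round $t$ with probability at least $p_t$. For Gaussian errors, we construct a single transformation of the data, valid for all such policies, whose output is close in total variation to independent white noise observations of the reward functions at sample size $N=\sum_t p_t$. A converse shows that this sample size is exact in the worst case over policies. The result holds for every bounded kernel, every positive source exponent and every schedule with $N\to\infty$, and neither of the last two conditions can be dropped. For the difference between two arms and a convergent schedule, the sample size is $(1+o(1))\sum_t p_t(1-p_t)$. When the errors have only finite variance, the same construction gives optimal estimation rates without propensity scores.

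**MSC 2010 subject classification:** Primary: 62B15, 62L10; Secondary: 62G08.

**Keywords and phrases:** Contextual bandits, adaptively collected data, Le Cam deficiency, reproducing kernel Hilbert space, covariance operator, unknown propensities

## 1 Introduction

Adaptive trials, recommender systems and mobile health studies assign treatments using the responses seen so far. Their records are later used to estimate response curves, test for heterogeneity and build confidence bands. Most methods for these tasks assume a design that is independent of the noise, and a bandit's design is not.

Arya and Sriperumbudur (2023) address this difficulty for the multi-armed bandit with covariates (MABC) with rewards in an RKHS. They run $\epsilon$-greedy and correct kernel ridge regression by inverse probability weights. Their estimator converges in RKHS norm at a rate corresponding to $T^2/\sum_{t\le T}\epsilon_t^{-1}$ independent observations. This handles one task, and it requires the probability with which each arm was pulled. Those probabilities are often not recorded. They also cannot be estimated if the policy may change arbitrarily from round to round.

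We ask whether adaptivity can be removed for all tasks at once, without these probabilities. An $\epsilon$-greedy record contains a randomized trial, made up of its exploration rounds, but an analyst who does not know the policy cannot tell which rounds those are. We show that the analyst can nevertheless manufacture data that are statistically indistinguishable from a non-adaptive experiment of the same size. The approximation error is, up to logarithms, the RKHS-norm estimation error studied by Arya and Sriperumbudur, and their source condition is what makes it vanish.

### 1.1 Contributions

- We construct vector-valued weights that use neither propensities nor future arms, and that reproduce the square root of the covariance operator up to a polylogarithmic error (Theorem 1).
- For errors of finite variance, these weights give the optimal RKHS and $L^2$ rates at sample size $N=\sum_tp_t$ (Theorem 2).
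- Our main result, Theorem 3, converts the record of any exploring policy into Gaussian white noise at sample size exactly $N$, and gives a converse. Consequently, every bounded-loss decision problem about a proper subset of the arms has asymptotically the same minimax risk as in white noise (Corollary 1).
- For two arms, we find the sharp sample size for the treatment effect function (Theorem 4).
- The source condition and the requirement $N\to\infty$ cannot be removed (Theorem 5). For Sobolev classes in dimension $d$, our condition is smoothness above $d/2$, the classical threshold for non-adaptive designs.

### 1.2 Related work

Inference after adaptive sampling has concentrated on finite-dimensional targets. One line of work reweights by known propensities (Hadad et al., 2021; Bibaut et al., 2021; Lin, Khamaru and Wainwright, 2023). A second assumes that the design stabilizes (Lai and Wei, 1982; Shen et al., 2026). The closest line uses predictable weights computed from the design alone (Deshpande et al., 2018; Khamaru et al., 2021; Lin, Ying et al., 2023). We take the idea of predictable weights from these papers. Their results concern a fixed dimension or a few adaptively chosen coordinates, whereas ours concerns the whole infinite-dimensional experiment.

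Some restriction on the policy is needed. Under unrestricted adaptivity, the normalized error in even one direction can grow with the dimension (Khamaru et al., 2021; Lattimore, 2023; Hu and Simchi-Levi, 2026).

Equivalence between regression and white noise was established by Brown and Low (1996). Random designs were treated by Brown et al. (2002) and Reiß (2008), functional regression by Meister (2011), and additive models by Jirak, Meister and Rohde (2026). In all of these, the design is independent of the errors. Hirano and Porter (2023) derive limit experiments for parametric batched bandits, in which the adaptive rule remains part of the limit. We know of no earlier equivalence theorem that is uniform over unknown adaptive policies.

We borrow several tools. Our selection rule is a matrix pessimistic estimator in the sense of Wigderson and Xiao (2008) and Zouzias (2012), analyzed with the methods of Tropp (2012) and Minsker (2017). Related uses of selection are online thinning (Dwivedi et al., 2019) and reweighting against a semi-random adversary (Cheng and Ge, 2018). Completing a quadratic variation to a deterministic value is a standard device in martingale limit theory (Bolthausen, 1982). The passage from local to global equivalence through two half-samples follows Nussbaum (1996). The main new step is to use later data to complete the design of earlier data, recursively, so that no information is lost asymptotically.

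### 1.3 Organization

Section 2 gives the setting and Section 3 the construction. Estimation rates are in Section 4 and the equivalence results in Section 5. Section 6 discusses limitations, and Section 7 contains the proofs.

## 2 Background and problem setup

### 2.1 Notations

Hilbert space norms are written $\|\cdot\|$ and operator norms $\|\cdot\|_\infty$. We set $(a\otimes b)h=\langle b,h\rangle a$, write $\preceq$ for the semidefinite order, and abbreviate $A+uI$ to $A+u$. Two laws are *within* $\varepsilon$ if their total variation distance is at most $\varepsilon$. A *transformation* is a Markov kernel, that is, a randomized map of the data.

The constants $C$ and $N_0$ may change between occurrences. They depend only on the parameters $\kappa,\sigma,L,R,\bar C,\alpha,\gamma$ below, and never on the horizon or the policy.

### 2.2 Problem setup

There are $L\ge2$ arms. In round $t=1,\dots,T$, a covariate $X_t\sim P_X$ is drawn independently of the past. A policy $\pi$ draws $\hat a_t$ from a distribution $\pi_t(\cdot)$, which may be any measurable function of $X_t$ and the earlier rounds. The reward is
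$$y_t=f_{\hat a_t}(X_t)+e_t .$$
The functions $f_i$ belong to a separable RKHS $\mathcal H$ with measurable kernel $k$ satisfying $\sup_xk(x,x)\le\kappa$. Put $k_t=k(\cdot,X_t)$ and $\Sigma=\mathbb E(k_t\otimes k_t)$.

The *log* is the ordered sequence $(X_t,\hat a_t,y_t)_{t\le T}$. It does not contain the $\pi_t$. We use the following assumptions.

**(A1)** $\pi_t(i)\ge p_t$ for all $i$ and $t$, where $p_t\in(0,1/L]$ are known constants. We write $N=\sum_{t\le T}p_t$.

**(A2)** Given the earlier rounds, $X_t$ and $\hat a_t$, the error $e_t$ has mean zero and variance at most $\sigma^2$.

**(A2′)** This conditional law is $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known.

**(A3)** The eigenvalues of $\Sigma$ satisfy $\eta_j\le\bar Cj^{-\alpha}$ for some $\alpha>1$.

**(A4)** Each $f_i$ lies in $\Theta=\{\Sigma^\gamma h:\|h\|\le R\}$, where $0<\gamma\le1/2$.

Every $\epsilon$-greedy policy satisfies (A1) with $p_t=\epsilon_t/(L-1)$, whatever estimator it uses, provided $\epsilon_t\le(L-1)/L$. Assumptions (A3) and (A4) are the capacity and source conditions of Arya and Sriperumbudur (2023), with a common exponent for the arms. We denote by $\pi^0$ the non-adaptive policy that pulls each arm $i<L$ with probability exactly $p_t$, and arm $L$ otherwise.

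We work in $\mathcal H^L$, with $f=(f_1,\dots,f_L)$. Operators on $\mathcal H$ act on $\mathcal H^L$ componentwise. Let $\phi_t\in\mathcal H^L$ have $k_t$ in position $\hat a_t$ and zero elsewhere, so that $y_t=\langle\phi_t,f\rangle+e_t$.

Let $\mathbf X=(X_1,\dots,X_T)$ and $\mathcal F_t=\sigma(\mathbf X,\hat a_1,y_1,\dots,\hat a_t,y_t)$. Future covariates are independent of the past. Hence $P(\hat a_t=i\mid\mathcal F_{t-1})=\pi_t(i)$, and (A2) and (A2′) continue to hold given $(\mathcal F_{t-1},\hat a_t)$.

## 3 Selection rule and backward weights

Our aim is to imitate a non-adaptive design with Gram operator
$$\Gamma=\sum_{t=1}^Tp_t\,k_t\otimes k_t .$$
This operator is observable, and its mean is $N\Sigma$. We measure the quality of an imitation at all levels of regularization simultaneously.

**Definition 1.** A self-adjoint operator $E$ is *$\lambda$-small relative to* $A\succeq0$ if
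$$\pm E\preceq\sqrt{\lambda/u}\,(A+u)\qquad\text{for all }u\ge\lambda .$$

In particular, if $B-A$ is $\lambda$-small relative to $A$, then
$$\tfrac12(A+u)\preceq B+u\preceq\tfrac32(A+u)\qquad\text{for all }u\ge4\lambda. \tag{1}$$

### 3.1 The selection rule

Fix $\theta\ge1$ and put $\lambda=16\theta\kappa$. Let $A_1,\dots,A_m\succeq0$ be known *targets* on a finite-dimensional Hilbert space, with sum $A$. At step $t$ we are shown a compact *menu* $\mathcal M_t$ of operators between $0$ and $\kappa I$, and we must pick some $U_t\in\mathcal M_t$. We want $E_t=\sum_{s\le t}(U_s-A_s)$ to be small at the end.

Let $\Lambda=\{\lambda,4\lambda,\dots,4^l\lambda\}$, where $l\ge0$ is the least integer with $4^l\lambda\ge\|A\|_\infty$. Write
$$[B]_u=(A+u)^{-1/2}B(A+u)^{-1/2},\qquad a_u=\sqrt{\theta u/\kappa},$$
and define the potential
$$\Psi_t(E)=\sum_{u\in\Lambda}\sum_{\pm}\operatorname{Tr}\Big\{\exp\Big(\Big[\pm a_uE+\theta\sum_{s>t}A_s\Big]_u\Big)-I\Big\}.$$
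The *selection rule* picks
$$U_t\in\arg\min_{U\in\mathcal M_t}\Psi_t(E_{t-1}+U-A_t), \tag{2}$$
with ties broken measurably.

In our main application, the menu $\{0,\phi_t\otimes\phi_t\}$ offers the choice of discarding or keeping round $t$. An oracle would keep the round with probability $p_t/\pi_t(\hat a_t)$. Rule (2) does at least as well for the potential without knowing this probability.

### 3.2 The backward weights

Let $N\ge8$ and $\delta\in(0,1)$, and take $\theta=\log(2LN/\delta)$. The operators in this subsection act on $\mathbb V=(\operatorname{span}\{k_1,\dots,k_T\})^L$.

1. **Form stages.** Put $m_t=\sum_{s\ge t}p_s$ and $J=\lfloor\log_2N\rfloor$. For $j\le J$ let $\mathcal T_j=\{t:2^{-j}N<m_t\le2^{1-j}N\}$, and let $\mathcal T_{J+1}$ contain the remaining rounds. Define
$$\Gamma_j=\sum_{t\in\mathcal T_j}p_t\,k_t\otimes k_t,\qquad Q_j=\sum_{l\ge j}\Gamma_l+48\lambda .$$

2. **Select rounds.** In each stage $j\le J$, run (2) afresh with targets $p_tk_t\otimes k_t$ and menus $\{0,\phi_t\otimes\phi_t\}$. Set $\omega_t=1$ if round $t$ is selected and the sum of the operators selected in the stage up to and including $t$ is $\preceq Q_j$. Otherwise set $\omega_t=0$. Put
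$$G_j=\sum_{t\in\mathcal T_j}\omega_t\,\phi_t\otimes\phi_t .$$
The cutoff ensures that $G_j\preceq Q_j$ always holds.

3. **Link the stages.** Put $M_j=(Q_j-G_j)^{1/2}Q_{j+1}^{-1/2}$, so that
$$G_j+M_jQ_{j+1}M_j^*=Q_j. \tag{3}$$

4. **Output.** For $t\in\mathcal T_j$ with $j\le J$, let $w_t=\omega_tQ_1^{-1/2}M_1\cdots M_{j-1}\phi_t$. Let $w_t=0$ on $\mathcal T_{J+1}$. Return $Y=\sum_tw_ty_t$.

The reason for the construction is identity (3). The operator $G_j$ may depend on the noise in an arbitrary way. The later stages, rescaled by $M_j$, complete it to $Q_j$, which does not depend on the noise at all.

### 3.3 Implementation

All these operators are matrices of order at most $LT$ that can be formed from the Gram matrix $(k(X_s,X_t))_{s,t}$. Each round needs $O(\log N)$ matrix exponentials, and each stage needs two matrix square roots. The construction does not use $P_X$, $\alpha$, $\gamma$, $R$ or $\sigma$.

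## 4 Estimation error: Convergence rates

**Theorem 1.** *Let $D=\sum_tw_t\otimes\phi_t$. Each $w_t$ is determined by $(\mathbf X,\hat a_1,\dots,\hat a_t)$, and $\sum_tw_t\otimes w_t\preceq I$ always holds. For every policy satisfying (A1), with probability at least $1-\delta$,*
$$\|D-\Gamma^{1/2}\|_\infty+\|\Gamma^{1/2}-(N\Sigma)^{1/2}\|_\infty\le K:=c\sqrt{\kappa\log(2LN/\delta)}\,\log^2N,$$
*where $c$ is an absolute constant.*

Under (A2), martingale increments are uncorrelated, so the theorem gives
$$Y=\Gamma^{1/2}f+b+\sum_tw_te_t,\qquad\operatorname{Cov}\Big(\sum_tw_te_t\,\Big|\,\mathbf X\Big)\preceq\sigma^2I, \tag{4}$$
with $\|b\|\le K\|f\|$ on the stated event. The signal has size of order $\sqrt N$, while $b$ is polylogarithmic.

For $n\ge1$, define
$$\mu_n=n^{-\frac{\alpha}{2\gamma\alpha+\alpha+1}},\qquad r_n=\mu_n^\gamma=n^{-\frac{\gamma\alpha}{2\gamma\alpha+\alpha+1}} .$$

**Theorem 2.** *Suppose (A1)–(A4) hold and $N\ge N_0$. Take $\delta=1/N$ and $\hat f=(\Gamma+N\mu_N)^{-1}\Gamma^{1/2}Y$. There is an event $\Omega$ of probability at least $1-1/N$ such that, for every arm $i$,*
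$$\mathbb E\big[1_\Omega\|\hat f_i-f_i\|_{\mathcal H}^2\big]\le Cr_N^2,\qquad\mathbb E\big[1_\Omega\|\hat f_i-f_i\|_{L^2(P_X)}^2\big]\le C\mu_Nr_N^2 .$$

**Remark 1.** Gaussian errors are not needed here. These are the minimax rates for $N$ independent observations (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018).

Theorem 1 of Arya and Sriperumbudur (2023) has the same RKHS-norm exponent, but it uses the propensities and has sample size $T^2/\sum_t\epsilon_t^{-1}\le\sum_t\epsilon_t$. The two sample sizes are of the same order when $\epsilon_t\asymp t^{-\beta}$ with $\beta<1$. When $\epsilon_t\asymp1/t$, theirs stays bounded while $N\to\infty$.

## 5 Asymptotic equivalence

We compare the log with two non-adaptive experiments.

In the *full-feedback experiment*, with law $\mathsf F(f)$, one observes $\mathbf X$ and
$$\tilde y_{t,i}=f_i(X_t)+\sigma p_t^{-1/2}\xi_{t,i}\qquad\text{for all }t\text{ and }i,$$
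where the $\xi_{t,i}$ are independent standard normal variables, independent of $\mathbf X$.

In the *white noise experiment at sample size $n$*, with law $\mathsf W_n(f)$, one observes for each component $i$ the process
$$\mathbb Y_i(h)=\int hf_i\,dP_X+\frac{\sigma}{\sqrt n}\mathbb W_i(h),\qquad h\in L^2(P_X).$$
Here the $\mathbb W_i$ are independent centered Gaussian processes with covariance $\int hh'\,dP_X$.

**Theorem 3.** *Suppose (A2′) and (A3) hold, $0<\gamma\le1/2$ and $N\ge N_0$. Put $\varepsilon_N=Cr_N\log^{5/2}N$.*

*(a) There is a transformation of the log, not depending on $\pi$, $f$ or $P_X$, whose output is within $\varepsilon_N$ of $\mathsf F(f)$ for every $f\in\Theta^L$ and every policy satisfying (A1).*

*(b) If the transformation may depend on $P_X$, the same holds with $\mathsf W_N(f)$ in place of $\mathsf F(f)$.*

*(c) Conversely, there is a transformation of $\mathsf W_N(f_1,\dots,f_{L-1})$ whose output is within $\varepsilon_N$ of the log generated by $\pi^0$ and $(f_1,\dots,f_{L-1},0)$, for all $f_1,\dots,f_{L-1}\in\Theta$.*

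**Corollary 1.** *Fix $P_X$ and any loss with values in $[0,1]$ that depends on $f$ only through $f_1,\dots,f_{L-1}$. The minimax risk from the log, over $f\in\Theta^L$ and all policies satisfying (A1), differs from the minimax risk in $\mathsf W_N$ by at most $\varepsilon_N$.*

Indeed, a decision rule can be composed with the transformation in (b) to get one inequality, and with the one in (c) to get the other. Likewise, any white noise test or confidence band, applied to the transformed log, retains its level, power and coverage up to $\varepsilon_N$. This holds jointly for all $L$ arms and uniformly over policies.

**Remark 2.** The transformations use $\alpha$ and $\gamma$ only to tune preliminary estimators. If $\mu_n$ is replaced by $n^{-1/3}$, the proof of Lemma 3 below, with the bound $\operatorname{Tr}\Sigma(\Sigma+\mu)^{-1}\le\kappa/\mu$, gives $n^{-\gamma/3}$ in place of $r_n$. The equivalence therefore holds for every bounded kernel, without (A3) and without knowledge of $\gamma$.

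**Remark 3.** Let $P_X$ have a density on the $d$-dimensional torus that is bounded above and away from zero. Let the $f_i$ lie in a Sobolev ball of order $\nu>d/2$. Choose $\max(d/2,\nu/2)<\nu'<\nu$, and let $\mathcal H$ be the Sobolev space of order $\nu'$.

For the uniform density, (A3) and (A4) hold with $\alpha=2\nu'/d$ and $\gamma=(\nu-\nu')/(2\nu')$. They extend to $P_X$ because $x\mapsto x^{2\gamma}$ is operator monotone. An unknown adaptive policy thus requires no more smoothness than the independent designs of Reiß (2008).

### 5.1 The treatment effect for two arms

Let $L=2$ and $\tau=f_1-f_2$. Theorem 3 gives white noise for $\tau$ at sample size $N/2$. This is not sharp, because a policy cannot starve both arms at once.

**Theorem 4.** *Under the assumptions of Theorem 3, let $L=2$ and $\varepsilon_N'=Cr_N\log^3N$.*

*(a) There are a number $N'\ge(1-C/\log N)\sum_tp_t(1-p_t)$ and a transformation of the log, neither depending on $\pi$ or $f$, whose output is within $\varepsilon_N'$ of $\mathsf W_{N'}(\tau)$ for every $f\in\Theta^2$ and every policy satisfying (A1).*

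*(b) Put $\bar p=N/T$. There is a transformation of $\mathsf W_{N(1-\bar p)}(\tau)$ whose output is within $\varepsilon_N'$ of the log generated by $\pi^0$ and $f=((1-\bar p)\tau,-\bar p\tau)$, for every $\tau\in\Theta$.*

If $N\to\infty$ and $p_t$ converges, as every non-increasing schedule does, then the ratio of $\sum_tp_t(1-p_t)$ to $N(1-\bar p)$ tends to one. The sample sizes in (a) and (b) then agree to first order.

### 5.2 Necessity of the conditions

**Theorem 5.** *(a) If $\sum_{t=1}^\infty p_t<\infty$ and $\Theta\ne\{0\}$, no estimator of $f_1$ is consistent on $\Theta$ under $\pi^0$.*

*(b) For every $\alpha>1$ there are a bounded kernel and a distribution $P_X$ satisfying (A3) for which Theorem 3(b) fails at $\gamma=0$. For every $R>0$, the worst-case error of every transformation stays bounded away from zero as $N\to\infty$.*

## 6 Discussion

In the worst case over policies, the information that a bandit log holds about an arm is given by the sum of the exploration probabilities. All of this information can be recovered without inverse probability weights.

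The results have limits. A particular policy may collect much more data on the arms it favors, and Theorem 3 does not use that surplus. The total variation statements require Gaussian errors of known variance, although Theorems 1 and 2 do not. We do not know whether the rate $\varepsilon_N$ is optimal, or whether Theorem 4 can be strengthened to an equivalence at one exact sample size.

## 7 Proofs

We begin with two lemmas on operators. The first uses the following consequence of Lieb's concavity theorem (Tropp, 2012, Corollary 3.3). For a fixed self-adjoint matrix $H$ and a random self-adjoint matrix $\Xi$,
$$\mathbb E\operatorname{Tr}\exp(H+\Xi)\le\operatorname{Tr}\exp(H+\log\mathbb Ee^{\Xi}). \tag{5}$$

**Lemma 1.** *(a) In the setting of Section 3.1, suppose that each menu contains a random element $U_t^*$, possibly chosen with auxiliary randomness, whose conditional mean given the past is $A_t$. Then under (2), $E_m$ is $\lambda$-small relative to $A$ with probability at least $1-e^{-\theta}\operatorname{Tr}A/\kappa$.*

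*(b) The same conclusion holds for $\sum_tU_t-A$ on a separable Hilbert space if the $U_t$ are independent, $0\preceq U_t\preceq\kappa I$ and $A=\sum_t\mathbb EU_t$.*

*Proof.* (a) Condition on the past before step $t$, and fix $u\in\Lambda$. The operator $S=a_u[U_t^*]_u$ satisfies $0\preceq S\preceq bI$, where $b=a_u\kappa/u\le1$ and $ba_u=\theta$. Put $\Xi=\pm(S-\mathbb ES)$, so that $\|\Xi\|_\infty\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$ and $\log x\le x-1$, we get
$$\log\mathbb Ee^\Xi\preceq\mathbb E\Xi^2\preceq\mathbb ES^2\preceq b\,\mathbb ES=\theta[A_t]_u .$$
By (2), (5) and the monotonicity of $\operatorname{Tr}\exp$,
$$\mathbb E\Psi_t(E_t)\le\mathbb E\Psi_t(E_{t-1}+U_t^*-A_t)\le\Psi_{t-1}(E_{t-1}).$$
We now iterate this bound. Since $0\preceq[A]_u\preceq I$ and $e^{\theta x}-1\le e^\theta x$ on $[0,1]$,
$$\mathbb E\Psi_m(E_m)\le\Psi_0(0)\le2e^\theta\sum_{u\in\Lambda}\frac{\operatorname{Tr}A}{u}\le\frac{8e^\theta\operatorname{Tr}A}{3\lambda}.$$

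The final potential $\Psi_m(E_m)=2\sum_u\operatorname{Tr}\{\cosh(a_u[E_m]_u)-I\}$ is nonnegative. It exceeds $e^{2\theta}-2\ge e^{2\theta}/2$ if $a_u\|[E_m]_u\|_\infty>2\theta$ for some $u\in\Lambda$. By Markov's inequality, with the stated probability,
$$\pm E_m\preceq\tfrac12\sqrt{\lambda/u}\,(A+u)\qquad\text{for all }u\in\Lambda .$$
Passing from a grid point $u$ to any point of $[u,4u]$ costs at most a factor of $2$. Beyond the last grid point nothing is lost, because $(a+u)/\sqrt u$ increases in $u$ for $u\ge a$.

(b) Apply (a) with singleton menus to the compressions onto increasing finite-dimensional subspaces with dense union. Smallness is a family of inequalities between quadratic forms. The corresponding events therefore decrease to the required event. ∎

**Lemma 2.** *Let $A,B\succeq0$, and let $B-A$ be $\lambda$-small relative to $A$. For every $M\ge\max(\lambda,\|A\|_\infty)$,*
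$$\|B^{1/2}-A^{1/2}\|_\infty\le\sqrt\lambda\,\big(2+\log(M/\lambda)\big).$$

*Proof.* We use the integral formula
$$B^{1/2}-A^{1/2}=\frac1\pi\int_0^\infty\sqrt u\,F_u\,du,\qquad F_u=(A+u)^{-1}-(B+u)^{-1},$$
and bound $F_u$ in three ways.

First, $\|F_u\|_\infty\le1/u$ for all $u>0$.

Second, let $u\ge\lambda$ and $s=\sqrt{\lambda/u}$. Inverting $(1-s)(A+u)\preceq B+u\preceq(1+s)(A+u)$ gives $\pm F_u\preceq s(B+u)^{-1}$. Hence $\|F_u\|_\infty\le\sqrt\lambda\,u^{-3/2}$.

Third, smallness at $u=M$ gives $\|B-A\|_\infty\le2\sqrt{\lambda M}$. The resolvent identity then gives $\|F_u\|_\infty\le2\sqrt{\lambda M}/u^2$.

Using these bounds on $(0,\lambda)$, $(\lambda,M)$ and $(M,\infty)$ respectively, the integral has norm at most $\sqrt\lambda\,(6+\log(M/\lambda))$. ∎

### 7.1 Proof of Theorem 1

The measurability claim follows from the construction. Iterating (3) gives
$$\sum_{j\le J}(M_1\cdots M_{j-1})\,G_j\,(M_1\cdots M_{j-1})^*\preceq Q_1,$$
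which is the inequality $\sum_tw_t\otimes w_t\preceq I$.

*The covariates.* Let $n_j$ be the sum of $p_t$ over stages $j,\dots,J+1$, and let $\bar\Gamma_j=\sum_{l\ge j}\Gamma_l$. The sequence $m_t$ decreases in steps of at most $1/2$, so
$$2^{-j}N\le n_j\le2^{1-j}N\qquad\text{for }j\le J+1 .$$
In particular, $n_j\le4n_{j+1}$, $n_{J+1}\le2$ and $\sum_jn_j\le2N$.

Let $\Omega_0$ be the event that $\bar\Gamma_j-n_j\Sigma$ is $\lambda$-small relative to $n_j\Sigma$ for every $j$. It depends only on $\mathbf X$. Lemma 1(b), applied in $\mathcal H$, gives $P(\Omega_0^c)\le2Ne^{-\theta}\le\delta/2$. On $\Omega_0$, (1) yields the following inequalities between quadratic forms on $\mathbb V$:
$$\Gamma_j\preceq\tfrac32(n_j\Sigma+4\lambda)\preceq6(n_{j+1}\Sigma+4\lambda)\preceq12Q_{j+1}. \tag{6}$$

*The selection.* Keeping round $t$ with probability $p_t/\pi_t(\hat a_t)\le1$ produces an element of the menu with conditional mean $p_tk_t\otimes k_t$ on $\mathbb V$. Thus Lemma 1(a) applies.

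Let $E^{(j)}$ be the sum of the operators selected in stage $j$ before the cutoff, minus $\Gamma_j$. Let $\Omega_j$ be the event that $E^{(j)}$ is $\lambda$-small relative to $\Gamma_j$. Writing $\mathcal F^{(j)}$ for the $\sigma$-field at the start of stage $j$, we have
$$\sum_{j\le J}P(\Omega_j^c\mid\mathcal F^{(j)})\le LNe^{-\theta}=\delta/2. \tag{7}$$

On $\Omega_0\cap\Omega_j$, apply Definition 1 at $12u$ and use (6). This shows that $E^{(j)}$ is $12\lambda$-small relative to $Q_{j+1}$. Taking $u=48\lambda$ gives
$$E^{(j)}\preceq\tfrac12(Q_{j+1}+48\lambda)\preceq Q_{j+1}.$$
Hence the cutoff is never used, and $Q_j-G_j=Q_{j+1}-E^{(j)}$. Since $\|Q_{j+1}\|_\infty\le12\lambda N$, Lemma 2 gives
$$\beta_j:=\|(Q_j-G_j)^{1/2}-Q_{j+1}^{1/2}\|_\infty\le\sqrt{12\lambda}\,(2+\log N). \tag{8}$$

*Accumulation over stages.* Define $D_{J+1}=0$ and $D_j=G_j+M_jD_{j+1}$, so that $D=Q_1^{-1/2}D_1$. Then
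$$Q_j-D_j=(Q_j-G_j)^{1/2}\Big\{(Q_j-G_j)^{1/2}-Q_{j+1}^{1/2}+Q_{j+1}^{-1/2}(Q_{j+1}-D_{j+1})\Big\}.$$
We also have $\|Q_j^{-1/2}(Q_j-G_j)^{1/2}\|_\infty\le1$. Induction on $j$ therefore gives
$$\|Q_1^{1/2}-D\|_\infty\le\sum_{j\le J}\beta_j+\|Q_{J+1}\|_\infty^{1/2}. \tag{9}$$

Here $\|Q_{J+1}\|_\infty\le2\kappa+48\lambda$ and $\|Q_1^{1/2}-\Gamma^{1/2}\|_\infty\le\sqrt{48\lambda}$. Both $D$ and $\Gamma$ vanish on $\mathbb V^\perp$. Finally, on $\Omega_0$, Lemma 2 gives $\|\Gamma^{1/2}-(N\Sigma)^{1/2}\|_\infty\le\sqrt\lambda\,(2+\log N)$. Since $J\le\log_2N$, these bounds sum to at most $K$ for a suitable $c$. ∎

### 7.2 Proof of Theorem 2

The following lemma will also supply all our preliminary estimators.

**Lemma 3.** *Assume (A3) and (A4), and put $\mu=\mu_n$ and $\rho=n\mu$. Let $Z=Af+A^{1/2}b+\xi$, where $A\succeq0$, $b$ and $\xi$ are random and $\mathbb E(\xi\otimes\xi)\preceq\sigma^2n\Sigma$. Let $\Omega$ be an event on which $A+\rho\succeq\frac12(n\Sigma+\rho)$ and $\|b\|^2\le\mu^{-1/\alpha}$. Then $g=(A+\rho)^{-1}Z$ satisfies*
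$$\mathbb E\big[1_\Omega\|(\Sigma+\mu)^{1/2}(g-f)\|^2\big]\le C\mu r_n^2 .$$
*In particular, $\mathbb E[1_\Omega\|g-f\|^2]\le Cr_n^2$.*

*Proof.* We have $(A+\rho)(g-f)=-\rho f+A^{1/2}b+\xi$. On $\Omega$, therefore,
$$\begin{aligned}n\|(\Sigma+\mu)^{1/2}(g-f)\|^2&\le2\|(A+\rho)^{1/2}(g-f)\|^2\\&\le12\rho^2\|(n\Sigma+\rho)^{-1/2}f\|^2+6\|b\|^2+12\|(n\Sigma+\rho)^{-1/2}\xi\|^2 .\end{aligned}$$
Since $x^{2\gamma}/(x+\mu)\le\mu^{2\gamma-1}$ for $x\ge0$, the first term is at most $12LR^2n\mu^{1+2\gamma}$. The last term has mean at most $12\sigma^2L\sum_j\eta_j/(\eta_j+\mu)\le C\mu^{-1/\alpha}$. The claim follows because $\mu^{-1/\alpha}=n\mu^{1+2\gamma}$. ∎

Apply the lemma with $n=N$, $A=\Gamma$, $Z=\Gamma^{1/2}Y$ and $\Omega=\bigcap_{j=0}^J\Omega_j$. By (4), the noise $\xi=\Gamma^{1/2}\sum_tw_te_t$ satisfies $\mathbb E(\xi\otimes\xi)\preceq\sigma^2N\Sigma$.

For $N\ge N_0$ we have $K^2\|f\|^2\le\mu_N^{-1/\alpha}$ and $N\mu_N\ge4\lambda$. The remaining hypotheses thus follow from Theorem 1 and (1). Since $\|\Sigma^{1/2}h\|=\|h\|_{L^2(P_X)}$, both bounds follow. ∎

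### 7.3 Proof of Theorem 3

For a trace-class operator $A\succeq0$, write $\mathsf N_A(f)=\mathcal N(Af,\sigma^2A)$. We use three standard facts.

- **Sufficiency.** A Gaussian regression with fixed Gram operator $A$ has a sufficient statistic with law $\mathsf N_A(f)$, from which the data can be regenerated. This covers $\mathsf F(f)$ given $\mathbf X$, with $A=\Gamma$. It also covers $\mathsf W_n(f)$, with $A=n\Sigma$ and the statistic defined by $\langle Z_i,h\rangle=n\mathbb Y_i(h)$.
- **Shifts.** The laws $\mathcal N(m,\sigma^2A)$ and $\mathcal N(m+A^{1/2}b,\sigma^2A)$ are within $\|b\|/\sigma$.
- **Splitting.** If $Z\sim\mathsf N_A(f)$ and $\zeta\sim\mathcal N(0,\sigma^2A/4)$ are independent, then $Z/2+\zeta$ and $Z/2-\zeta$ are independent with law $\mathsf N_{A/2}(f)$.

**Lemma 4.** *Assume (A2′) and condition on $\mathcal F_{t_0}$. For $t_0<t\le t_1$, let $c_t$ be finite-dimensional vectors determined by $(\mathcal F_{t-1},\hat a_t)$. Suppose that $G=\sum_tc_t\otimes c_t\preceq V$ always holds, for a fixed $V$. If $\zeta$ has law $\mathcal N(0,\sigma^2(V-G))$ given $\mathcal F_{t_1}$, then $\sum_tc_te_t+\zeta\sim\mathcal N(0,\sigma^2V)$.*

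*Proof.* After integrating out $\zeta$, the characteristic function at $h$ equals
$$e^{-\sigma^2\langle h,Vh\rangle/2}\;\mathbb E\prod_t\exp\big\{\mathrm i\langle h,c_t\rangle e_t+\sigma^2\langle h,c_t\rangle^2/2\big\}.$$
The partial products form a bounded martingale of mean one. ∎

**Lemma 5.** *Let $A,B\succeq0$ be trace class and let $\lambda>0$. For each $g$ there is a transformation that, for every $f$, maps $\mathsf N_A(f)$ to within*
$$\big(\|A^{1/2}-B^{1/2}\|_\infty+\sqrt\lambda\big)\|f-g\|/\sigma$$
*of $\mathsf N_B(f)$.*

*Proof.* Let $\Pi$ be the spectral projection of $A$ on $(\lambda,\infty)$. Map $Z$ to $Bg+B^{1/2}A^{-1/2}\Pi(Z-Ag)$, and add independent centered Gaussian noise of covariance $\sigma^2B^{1/2}(I-\Pi)B^{1/2}$. The output is Gaussian with covariance $\sigma^2B$ and mean $Bf+B^{1/2}(A^{1/2}\Pi-B^{1/2})(f-g)$. The shift bound completes the proof. ∎

**Lemma 6.** *Let the data consist of two parts $O_1,O_2$. Suppose there are transformations $\mathsf T_{1,g}$ and $\mathsf T_{2,g}$, measurable in $g$, with the following properties for every $g$:*

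- *the law of $\mathsf T_{1,g}(O_1)$ is within $K\|f-g\|/\sigma+\delta$ of $\mathsf N_{B_1}(f)$;*
- *the law of $\mathsf T_{2,g}(O_2)$ given $O_1$ is within the same distance of $\mathsf N_{B_2}(f)$.*

*Let $g^{(1)}$ be an estimator based on $O_1$, and let $g^{(2)}$ be an estimator based on an observation from $\mathsf N_{B_2}(f)$. Then a transformation built only from these objects has output within*
$$2\delta+\sum_{l=1}^2\mathbb E\min\{1,K\|g^{(l)}-f\|/\sigma\}$$
*of $\mathsf N_{B_1+B_2}(f)$.*

*Proof.* Compute $Z^{(2)}=\mathsf T_{2,g^{(1)}}(O_2)$, evaluate $g^{(2)}$ at $Z^{(2)}$, and then compute $Z^{(1)}=\mathsf T_{1,g^{(2)}}(O_1)$. Output $Z^{(1)}+Z^{(2)}$.

The law of $(O_1,Z^{(2)})$ is within $\delta+\mathbb E\min\{1,K\|g^{(1)}-f\|/\sigma\}$ of the product of the law of $O_1$ and $\mathsf N_{B_2}(f)$. Under this product law, conditioning on $Z^{(2)}$ fixes $g^{(2)}$ and leaves the law of $O_1$ unchanged. The first hypothesis then replaces $Z^{(1)}$ by an independent draw from $\mathsf N_{B_1}(f)$, at the remaining cost. ∎

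**Lemma 7.** *Assume (A3) and (A4), with at most $L$ components. Let $A$ be a sum of independent random operators between $0$ and $\kappa I$, with $\mathbb EA=n\Sigma$ and $n\ge N_0$. Given $A$, each of $\mathsf N_A(f)$ and $\mathsf N_{n\Sigma}(f)$ can be transformed into the other. The error, averaged over $A$, is at most $Cr_n\log^{3/2}n$.*

*Proof.* Take $\theta=\log(Ln^2)$. By Lemma 1(b), $A-n\Sigma$ is $\lambda$-small relative to $n\Sigma$ with probability at least $1-1/n$. On this event, Lemma 2 gives $\|A^{1/2}-(n\Sigma)^{1/2}\|_\infty\le C\log^{3/2}n$.

Split the observation in two and apply Lemma 6. Use the transformations of Lemma 5, and the estimators of Lemma 3 at sample size $n/2$ with $b=0$. The operator inequality required by Lemma 3 follows from (1). ∎

**Proof of (a).** *Step 1: a local transformation of the log.* Fix $\mathbf X\in\Omega_0$ and a nonrandom $g\in\mathcal H^L$. Let $\Delta$ be the projection of $f-g$ on $\mathbb V$, and define
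$$S_j=\sum_{t\in\mathcal T_j}\omega_t\phi_t\big(y_t-\langle\phi_t,g\rangle\big)=G_j\Delta+\sum_{t\in\mathcal T_j}\omega_t\phi_te_t .$$
Draw $Z_{J+1}\sim\mathcal N(0,\sigma^2Q_{J+1})$ independently, and recurse backward:
$$Z_j=S_j+M_jZ_{j+1},\qquad j=J,\dots,1 .$$
Let $d_j$ be the total variation distance between $\mathsf N_{Q_j}(\Delta)$ and the law of $Z_j$ given $\mathcal F^{(j)}$. The shift bound gives $d_{J+1}\le\|Q_{J+1}\|_\infty^{1/2}\|\Delta\|/\sigma$.

Given $\mathcal F^{(j+1)}$, the quantities $S_j$, $G_j$ and $M_j$ are fixed. The conditional law of $M_jZ_{j+1}$ is then within $d_{j+1}$ of
$$\mathcal N\big((Q_j-G_j)^{1/2}Q_{j+1}^{1/2}\Delta,\ \sigma^2(Q_j-G_j)\big).$$
By the shift bound, this law is within $\beta_j\|\Delta\|/\sigma$ of $\mathsf N_{Q_j-G_j}(\Delta)$.

If $M_jZ_{j+1}$ had exactly the conditional law $\mathsf N_{Q_j-G_j}(\Delta)$, then Lemma 4 would give $Z_j\sim\mathsf N_{Q_j}(\Delta)$ given $\mathcal F^{(j)}$. Therefore
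$$d_j\le\mathbb E\big[d_{j+1}+\min\{1,\beta_j\|\Delta\|/\sigma\}\mid\mathcal F^{(j)}\big].$$
Summing over $j$ and using (7) and (8), we obtain $d_1\le K\|f-g\|/\sigma+\delta$.

Now output $\Gamma g+\Gamma Q_1^{-1}Z_1$, plus independent centered Gaussian noise of covariance $\sigma^2(\Gamma-\Gamma Q_1^{-1}\Gamma)$. This map sends $\mathsf N_{Q_1}(\Delta)$ exactly to $\mathsf N_\Gamma(f)$. We have thus defined a transformation $\mathsf T_g$ such that
$$\mathsf T_g(\text{log})\ \text{ is within }\ K\|f-g\|/\sigma+\delta\ \text{ of }\ \mathsf N_\Gamma(f). \tag{10}$$
The argument applies equally to any interval of rounds, conditionally on all earlier rounds.

*Step 2: removing $g$.* Cut the rounds into two consecutive intervals whose masses $N_l=\sum p_t$ differ from $N/2$ by at most one. Let $\Gamma^{(1)},\Gamma^{(2)}$ be the corresponding parts of $\Gamma$. Carry out the construction on interval $l$ with $\delta=1/N_l$. Both covariate events $\Omega_0$ hold with probability at least $1-C/N$.

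Given such covariates, (10) verifies the hypotheses of Lemma 6 with $B_l=\Gamma^{(l)}$ and $K\le C\log^{5/2}N$. Take $g^{(1)}$ from Theorem 2, applied to the first interval. Take $g^{(2)}$ from Lemma 3, with $A=\Gamma^{(2)}$ and $b=0$.

After averaging over $\mathbf X$, the output is within $Cr_N\log^{5/2}N+C/N$ of $\mathsf N_\Gamma(f)$, jointly with $\mathbf X$. The term $C/N$ is absorbed because $r_N\ge1/N$. Sufficiency then yields $\mathsf F(f)$. None of these operations uses $\pi$, $f$ or $P_X$.

**Proof of (b).** Follow the transformation above by that of Lemma 7, with $A=\Gamma$ and $n=N$. Then use sufficiency.

**Proof of (c).** Under $\pi^0$, the covariates and arms have a known law that does not involve $f$, so we may simulate them. On the first $L-1$ components, $A=\sum_t\phi_t\otimes\phi_t$ is a sum of independent operators with mean $N\Sigma$. Lemma 7 converts $\mathsf N_{N\Sigma}$ into $\mathsf N_A$, and sufficiency regenerates the rewards of these arms. The rewards of arm $L$ are pure noise and can be simulated directly. ∎

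### 7.4 Proof of Theorem 4

**Proof of (a).** Put $q_t=p_t(1-p_t)$ and $\theta=\log(3N^2)$.

*Step 1: a reserve.* Set aside a final interval of rounds with mass $2n\in[N/\log N,\,N/\log N+1]$. Let $\mathcal I$ denote the earlier rounds, and put
$$B=\tfrac12\sum_{t\notin\mathcal I}p_t\,k_t\otimes k_t,\qquad\Gamma_*=\sum_{t\in\mathcal I}q_t\,k_t\otimes k_t,\qquad N_*=\sum_{t\in\mathcal I}q_t .$$
Given the rounds in $\mathcal I$, the reserve is a log satisfying (A1). Apply Theorem 3(a) to it and split the sufficient statistic. At a cost of at most $Cr_N\log^3N$, we may then assume that we have two observations $Z,Z'\sim\mathsf N_B(f)$. Given $\mathbf X$, they are independent of each other and of the rounds in $\mathcal I$.

By Lemma 1(b), with probability at least $1-1/N$, both $B$ and $\Gamma_*$ differ from their means by operators that are $\lambda$-small relative to those means. Fix such covariates, and work on $\mathbb V_0=\operatorname{span}\{k_1,\dots,k_T\}$. Put
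$$\vartheta=\frac{n}{6N},\qquad u=\frac{\lambda}{\vartheta^2},\qquad Q=\Gamma_*+u,\qquad V=(1+2\vartheta)Q .$$
By (1),
$$B+u\succeq\frac{n}{2N}(N\Sigma+u)\succeq2\vartheta Q. \tag{11}$$
Let $g$ be the estimator of Lemma 3 computed from $Z'$. Condition on $g$, and let $\Delta_i$ be the projection of $f_i-g_i$ on $\mathbb V_0$.

*Step 2: weights.* On $\mathcal I$, run (2) in $\mathbb V_0^3$ with targets $q_tk_t\otimes k_t$. The menu consists of the block-diagonal operators whose three blocks are $k_t\otimes k_t$ multiplied by
$$\omega1\{\hat a_t=1\},\qquad\omega1\{\hat a_t=2\},\qquad v,$$
where $\omega\ge0$ and $\omega^2\le v\le1$.

Write $z=\pi_t(\hat a_t)\in[p_t,1-p_t]$. The choice $\omega=q_t/z$ and $v=q_t(1-z)/z$ belongs to the menu, because $q_t\le z(1-z)$. Under this choice, all three multipliers have conditional mean $q_t$.

By Lemma 1(a), with probability at least $1-1/N$, the three selected sums equal $\Gamma_*+E_i$ with $\pm E_i\preceq\vartheta Q$, for $i=1,2,3$. On this event,
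$$G:=\sum_{t\in\mathcal I}\omega_t^2\,k_t\otimes k_t\preceq(1+\vartheta)Q .$$
As before, set the weights to zero from the first round at which this inequality would fail. Then $V-G\succeq\vartheta Q$ always holds.

*Step 3: completion.* Let $s_t=1$ if $\hat a_t=1$ and $s_t=-1$ otherwise. On the event of Step 2,
$$S:=\sum_{t\in\mathcal I}s_t\omega_tk_t\big(y_t-g_{\hat a_t}(X_t)\big)=\Gamma_*(\Delta_1-\Delta_2)+E_1\Delta_1-E_2\Delta_2+\sum_{t\in\mathcal I}s_t\omega_tk_te_t .$$
The vectors $\hat\Delta_i=(B+u)^{-1}(Z_i-Bg_i)$, $i=1,2$, are independent and Gaussian. They have means $\Delta_i-u(B+u)^{-1}\Delta_i$ and covariances at most $\sigma^2(B+u)^{-1}$. By (11),
$$E_i(B+u)^{-1}E_i\preceq\vartheta Q/2\preceq(V-G)/2. \tag{12}$$
We can therefore add independent Gaussian noise to $-E_1\hat\Delta_1+E_2\hat\Delta_2$ to obtain a vector $S'$ with conditional covariance exactly $\sigma^2(V-G)$. Off the event of Step 2, put $S'=0$.

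By (12), the conditional mean of $S'$ differs from $-E_1\Delta_1+E_2\Delta_2$ by $(V-G)^{1/2}b$, where
$$\|b\|\le\sqrt{u/2}\,\big(\|\Delta_1\|+\|\Delta_2\|\big)\le\sqrt u\,\|f-g\| .$$
The shift bound and Lemma 4 now show that $S+S'+\Gamma_*(g_1-g_2)$ is within $\sqrt u\,\|f-g\|/\sigma+1/N$ of $\mathcal N(\Gamma_*\tau,\sigma^2V)$.

*Step 4: white noise.* Multiplication by $\Gamma_*V^{-1}$ turns the last law into $\mathsf N_A(\tau)$, where $A=\Gamma_*V^{-1}\Gamma_*$. Put $N'=N_*/(1+2\vartheta)$. Since $0\le\sqrt a-a/\sqrt{a+u}\le\sqrt u$ for $a\ge0$, Lemma 2 gives
$$\|A^{1/2}-(N'\Sigma)^{1/2}\|_\infty\le\sqrt u+\sqrt\lambda\,(2+\log N)\le C\log^{3/2}N .$$
Apply Lemma 5 with the preliminary value $g_1-g_2$, and then use sufficiency. Averaging over $g$ and $\mathbf X$ with Lemma 3, the total error is at most $Cr_N\log^3N$.

Finally, $N_*\ge\sum_tq_t-2n$ and $\sum_tq_t\ge N/2$. Hence $N'\ge(1-C/\log N)\sum_tq_t$.

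**Proof of (b).** In this submodel, $y_t=c_t\tau(X_t)+e_t$, where $c_t=1-\bar p$ for arm 1 and $c_t=-\bar p$ for arm 2. Under $\pi^0$, the Gram operator $\sum_tc_t^2\,k_t\otimes k_t$ has independent summands. Its mean is
$$\{N(1-\bar p)^2+(T-N)\bar p^2\}\Sigma=N(1-\bar p)\Sigma .$$
Simulate the covariates and arms, and apply Lemma 7 with $n=N(1-\bar p)\ge N/2$. Sufficiency regenerates the rewards. ∎

### 7.5 Proof of Theorem 5

(a) Under $\pi^0$, arm 1 is never pulled with probability $\prod_t(1-p_t)>0$. Conditionally on this event, the law of the log does not depend on $f_1$. No estimator can then converge to the truth at two distinct values of $f_1$.

(b) Let the covariates be positive integers, with $k(x,x')=1\{x=x'\}$ and $P_X(j)\propto j^{-\alpha}$. Then (A3) holds. Choose $j=j_N$ such that $NP_X(j)\to1$. Consider the two hypotheses $f_1=\pm R\,k(\cdot,j)$, with all other arms equal to zero. Both are allowed when $\gamma=0$.

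Let $\psi(x)=\bar\Phi(R\sqrt x/\sigma)$, where $\bar\Phi$ is the standard normal tail function. In $\mathsf W_N$, the least average error of a test between the two hypotheses tends to $\psi(1)$.

Under $\pi^0$, the number of pulls of arm 1 at covariate $j$ converges in law to a Poisson variable $\chi$ of mean one. The least average error from the log therefore tends to $\mathbb E\psi(\chi)$.

The function $\psi$ is strictly convex, so $\mathbb E\psi(\chi)>\psi(1)$. A transformation with error $\varepsilon$ transfers the white noise test to the log at a cost of at most $\varepsilon$. Hence $\liminf\varepsilon\ge\mathbb E\psi(\chi)-\psi(1)>0$. ∎
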